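# SLOPES OF THE LAGRANGIAN MULTIPLIER FUNCTION IN SMOOTH CONVEX PROGRAMS WITHOUT SECOND-ORDER CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine, locally, all Lagrangian multiplier functions of convex programs with $C^{1,1}$ data, bounded optimal sets and linearly independent active gradients. For one parameter they are exactly the nonnegative absolutely continuous functions with square integrable derivative. No second-order condition is imposed, and optimal solutions may jump. If independence is weakened to uniqueness of the multiplier, the derivative still exists almost everywhere. For $C^\infty$ data and one parameter it is given almost everywhere by the classical sensitivity equations, even when these are singular. For such data, bounded saddle points alone imply that the sum of the constraint gradients weighted by the multipliers lies in $W^{1,q}$ for every $q<2$. This can fail for $q=2$.

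## 1. INTRODUCTION

We study the *convex model*

$$(\mathrm P,\theta)\qquad \operatorname*{Min}_{(x)} f^0(x,\theta)\quad\text{s.t.}\quad f^k(x,\theta)\le 0,\quad k\in P=\{1,\dots,m\},$$

where $x\in R^n$ and the input $\theta$ ranges over an open set $\Theta\subset R^p$. Throughout, every $f^i$ is convex in $x$ and of class $C^{1,1}$ in $(x,\theta)$, i.e. its gradient is locally Lipschitz. An unmarked $\nabla$ refers to $x$. We write

- $F(\theta)$ for the feasible set;
- $\tilde F(\theta)$ for the optimal set and $\tilde f(\theta)$ for the optimal value;
- $L(x,u;\theta)=f^0(x,\theta)+\sum_k u_kf^k(x,\theta)$ for the Lagrangian;
- $\Lambda(\theta)$ for the set of Lagrangian multipliers.

The saddle points of $L$ form the set $\tilde F(\theta)\times\Lambda(\theta)$. For any $x\in\tilde F(\theta)$,

$$\Lambda(\theta)=\Big\{u\in R^m_+:\ \nabla L(x,u;\theta)=0,\ \sum_k u_kf^k(x,\theta)=0\Big\}.\tag{1.1}$$

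Where $\Lambda(\theta)$ is a single point $U(\theta)$, we call $U$ the *multiplier function*.

1.1. **Definition.** *The model is regular at $\theta^*$ if $\tilde F(\theta^*)$ is nonempty and bounded and, at each of its points, the gradients of the active constraints are linearly independent.* ∎

Regularity implies uniqueness of the multiplier. It also implies Slater's condition, that $f^k(\hat x,\theta^*)<0$, $k\in P$, for some $\hat x$. The following fact is standard.

(S) *Let Slater's condition hold at $\theta^*$ and let $\tilde F(\theta^*)$ be nonempty and bounded. Then the sets $\tilde F(\theta)\times\Lambda(\theta)$ are nonempty and uniformly bounded near $\theta^*$, and their accumulation points as $\theta\to\theta^*$ are saddle points at $\theta^*$.*

For $\tilde F$ see [25, Section 1]. For $\Lambda$ use (1.1) and $L(\hat x,u;\theta)\ge\tilde f(\theta)$. By (S), the regular inputs form an open set.

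When Slater's condition fails, let $P^=(\theta)$ index the constraints that vanish on all of $F(\theta)$, let $P^<(\theta)=P\setminus P^=(\theta)$, and let $F^=(\theta)$ be the common zero set of the constraints in $P^=(\theta)$. Multipliers are then attached to $P^<(\theta)$, with $x$ confined to $F^=(\theta)$. Their components $k\in P^<(\theta^*)$ are denoted by $U_*(\theta)$.

The function $U_*$ can be discontinuous on a region of stability [21]. Zlobec [25] showed that this can destroy the marginal value formula, and he proved the formula on the region

$$Z(\theta^*)=\{\theta:\ F^=(\theta)=F^=(\theta^*),\ \ f^k(\cdot,\theta)\le0\text{ on }F^=(\theta^*)\text{ for }k\in P^<(\theta)\setminus P^<(\theta^*)\}.$$

Other regions are treated in [10]. Two hypotheses of his theorem are uniqueness of $U_*$ and "Property $Z(\theta^*)$", which asks that the difference quotients of the multipliers have limits. This raises three questions. Do these slopes exist? Can they be computed? Do they determine the multipliers?

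The known answers obtain regularity of the multipliers together with that of the optimal solution, and so they need second-order conditions. For independent active gradients, Fiacco [8] proves differentiability under second-order sufficiency and strict complementarity. Robinson [16] proves Lipschitz continuity under strong second-order sufficiency. See [5] for the general theory, and [13], [23] for recent work under strict convexity or second-order sufficiency. Results that avoid such conditions, for example [2] and [4], concern first derivatives of the optimal value rather than slopes of the multipliers.

We answer the three questions without second-order conditions. Section 2 characterizes the multiplier functions of regular models. Section 3 shows that, when the optimal set is bounded, uniqueness of the multiplier already gives the slopes almost everywhere. Section 4 computes the slopes for $C^\infty$ models with one parameter. Section 5 treats such models when the saddle points are only assumed to be bounded, so that the multipliers may be discontinuous. Results for one parameter apply along any path $\theta(t)$ as smooth as the data, by substitution.

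The letter $C$ denotes constants that may change from line to line. We use one elementary inequality repeatedly. Suppose that $D\ge0$ on the closed unit ball about $x$, that $\nabla D$ is $K$-Lipschitz there, and that $\|\nabla D(x)\|\le K$. Evaluating $D$ at $x-\nabla D(x)/K$ gives

$$\|\nabla D(x)\|^2\le 2K\,D(x).\tag{1.2}$$

## 2. THE MULTIPLIER FUNCTION OF A REGULAR MODEL

On an interval, $W^{1,q}$ denotes the absolutely continuous functions with derivative in $L^q$. By a theorem of F. Riesz, $U\in W^{1,2}$ if and only if the sums

$$\sum_j\frac{\|U(t_{j+1})-U(t_j)\|^2}{t_{j+1}-t_j}\tag{2.1}$$

are bounded over all partitions.

For several parameters we need a substitute. A *martingale* in an open ball $N\subset R^p$ is a finite sequence $\theta_0,\dots,\theta_r$ of random points of $N$, each taking finitely many values, with $\theta_0$ constant and $E(\theta_{j+1}\mid\theta_0,\dots,\theta_j)=\theta_j$.

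2.1. **Definition.** *A function $U:N\to R^m$ is controlled by a convex function $\psi:N\to R$ if for every $\theta\in N$ there is $\xi(\theta)\in R^p$ such that*

$$\|U(\eta)-U(\theta)\|^2\le\psi(\eta)-\psi(\theta)-(\xi(\theta),\eta-\theta),\qquad\eta\in N.\tag{2.2}$$

2.2. **Theorem.** *Let $U$ map a neighbourhood of $\theta^*\in R^p$ into $R^m_+$. The following are equivalent.*

(i) *Near $\theta^*$, $U$ is the multiplier function of a $C^{1,1}$ convex model that is regular at $\theta^*$.*

(ii) *On some ball about $\theta^*$, $U$ is controlled by a convex function.*

(iii) *The expectations $E\sum_j\|U(\theta_{j+1})-U(\theta_j)\|^2$ are bounded over all martingales in some ball about $\theta^*$.*

*If $p=1$, they are also equivalent to*

(iv) *$U\in W^{1,2}$ on some interval about $\theta^*$.*

*The model in* (i) *can always be taken in the form*

$$\operatorname*{Min}_{(y,z)}\ G(y,z)-(\theta,z)\quad\text{s.t.}\quad -y_k\le0,\quad k\in P,\tag{2.3}$$

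*where $G$ is convex on $R^m\times R^p$ and has a Lipschitz gradient.*

Proof. (i) ⇒ (ii). We first claim that there are a ball $N$ about $\theta^*$ and constants $K,\delta>0$ with the following property. For $\theta,\eta\in N$, $x\in\tilde F(\theta)$ and $b\in R^m$ with $\|b\|\le\delta$, there is $x'$ such that

$$\|x'-x\|\le K(\|\eta-\theta\|+\|b\|),\qquad f^k(x',\eta)\le b_k,\quad k\in P,\tag{2.4}$$

and $f^k(x',\eta)=b_k$ whenever $f^k(x,\theta)=0$.

Fix $x^*\in\tilde F(\theta^*)$, with active set $I$. Complete the functions $f^k$, $k\in I$, by linear functions of $x$ to a map $\Phi(x,\theta)\in R^n$ whose Jacobian in $x$ is invertible at $(x^*,\theta^*)$. The map $(x,\theta)\mapsto(\Phi(x,\theta),\theta)$ has a Lipschitz local inverse. So for $x$ near $x^*$, for $\theta,\eta$ near $\theta^*$ and for small $b$, we can solve

$$\Phi(x',\eta)=\Phi(x,\theta)+(b_I,0)$$

with the required bound on $\|x'-x\|$. This settles the constraints $k\in I$. For $k\notin I$, continuity gives $f^k(x,\theta)<0$ and $f^k(x',\eta)<b_k$. Finitely many such neighbourhoods cover $\tilde F(\theta^*)$, and by (S) they cover $\tilde F(\theta)$ for $\theta$ near $\theta^*$. This proves the claim.

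Shrink $N$ so that the model is regular on its closure, with uniformly bounded saddle points. Put $u=U(\theta)$, $w=U(\eta)$ and $g=\nabla_\theta L(x,u;\theta)$. If $u_k>0$, then $f^k(x',\eta)=b_k$. Hence

$$\tilde f(\eta)\le L(x',w;\eta)\le f^0(x',\eta)+(w,b)=L(x',u;\eta)+(w-u,b).$$

Since $\nabla L(x,u;\theta)=0$, Taylor's formula and (2.4) give

$$L(x',u;\eta)\le\tilde f(\theta)+(g,\eta-\theta)+C_0(\|\eta-\theta\|^2+\|b\|^2)$$

with $C_0$ independent of $\theta,\eta,x,b$. Enlarge $C_0$ so that $b=(u-w)/(2C_0)$ always satisfies $\|b\|\le\delta$. This choice of $b$ yields

$$\frac{\|U(\eta)-U(\theta)\|^2}{4C_0}\le\tilde f(\theta)+(g,\eta-\theta)-\tilde f(\eta)+C_0\|\eta-\theta\|^2.\tag{2.5}$$

This is (2.2) with $\psi(\theta)=4C_0(C_0\|\theta\|^2-\tilde f(\theta))$ and $\xi(\theta)=4C_0(2C_0\theta-g)$. The function $\psi$ is convex because it has an affine support at every point.

(ii) ⇒ (i). Each $\xi(\theta)$ is a subgradient of $\psi$. After shrinking $N$ we may therefore assume that $\psi$, $\xi$ and $U$ are bounded. Put $\varphi(\theta)=\psi(\theta)+\|\theta\|^2$ and $\zeta(\theta)=\xi(\theta)+2\theta$. On $R^m\times R^p$ define

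$$H(w,\eta)=\sup_{\theta\in N}\big\{\varphi(\theta)+(\zeta(\theta),\eta-\theta)+\|\eta-\theta\|^2+\|w-U(\theta)\|^2\big\}.$$

This function is finite, and $H-\|w\|^2-\|\eta\|^2$ is convex. Its conjugate $G$ therefore grows superlinearly and has a Lipschitz gradient [18, 11.8 and 12.60].

By (2.2), $H(U(\theta),\theta)=\varphi(\theta)$ for $\theta\in N$. Also $H(w,\eta)\ge\varphi(\theta)+(\zeta(\theta),\eta-\theta)$ everywhere. Thus $(0,\zeta(\theta))$ is a subgradient of $H$ at $(U(\theta),\theta)$. Equivalently, the gradient of $G$ at $(0,\zeta(\theta))$ is $(U(\theta),\theta)$.

These are the optimality conditions for (2.3) at $(0,\zeta(\theta))$, with multiplier $U(\theta)$. The optimal set of (2.3) is bounded and its constraint gradients are independent, so the model is regular.

(ii) ⇒ (iii). Shrink $N$ so that $\psi$ is bounded. Apply (2.2) to $\theta_j,\theta_{j+1}$ and take expectations. The linear term disappears, and the sum is at most $E\psi(\theta_r)-\psi(\theta_0)$.

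(iii) ⇒ (ii). Let $B(\theta)$ be the supremum of the expectations over martingales starting at $\theta$. Fix $\theta$ and put $h(\eta)=\|U(\eta)-U(\theta)\|^2+B(\eta)$.

If $\theta=\sum\lambda_i\eta_i$ is a convex combination of distinct points of $N$, a martingale may move to $\eta_i$ with probability $\lambda_i$ and then continue nearly optimally. Hence $\sum\lambda_ih(\eta_i)\le B(\theta)=h(\theta)$.

The concave envelope of $h$ on $N$ is thus nonnegative and equals $B(\theta)$ at the interior point $\theta$. So it is finite and has a supergradient $-\xi(\theta)$ there. This gives (2.2) with $\psi=-B$.

(ii) ⇒ (iv). Add (2.2) to the inequality with $\theta$ and $\eta$ exchanged:

$$\|U(\eta)-U(\theta)\|^2\le(\xi(\eta)-\xi(\theta),\eta-\theta).\tag{2.6}$$

For $p=1$, every sum (2.1) over $[\alpha,\beta]\subset N$ is therefore at most $\xi(\beta)-\xi(\alpha)$.

(iv) ⇒ (ii). Let $M(s)$ be the supremum of the averages of $\|U'\|$ over subintervals of $N$ containing $s$. By the Hardy–Littlewood maximal theorem, $M\in L^2$. Let $\psi$ be a second primitive of $2M^2$, and let $\xi=\psi'$. For $s$ between $\theta$ and $\eta$ we have $M(s)\ge\|U(\eta)-U(\theta)\|/|\eta-\theta|$. Hence

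$$\psi(\eta)-\psi(\theta)-\psi'(\theta)(\eta-\theta)=\int_\theta^\eta2(\eta-s)M(s)^2\,ds\ge\|U(\eta)-U(\theta)\|^2.\qquad∎$$

Comment. Inequality (2.5) reverses the direction of the argument in [25]: up to a quadratic term, the error of the marginal value formula bounds the squared change of the multipliers.

Three devices in the proof are known elsewhere. Obtaining $W^{1,2}$ bounds from a duality gap is a method of the calculus of variations [20]. The construction of $G$ is that of smooth convex interpolation [1], [22]. The function $B$ comes from Burkholder's method [6].

2.3. **Corollary.** *On the set of regular inputs, $U$ is locally Hölder continuous with exponent $1/2$ and belongs to $W^{1,2}_{\rm loc}$. Along every $C^{1,1}$ path $\theta(t)$ in this set, $U(\theta(t))$ is locally absolutely continuous with locally square integrable derivative.*

Proof. The function $\xi$ is locally bounded. So (2.6) gives the Hölder estimate, and also a locally uniform bound for the sums (2.1) on segments parallel to the axes. The last statement is Theorem 2.2 for the model $(\mathrm P,\theta(t))$. ∎

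The slopes need not exist at every input.

2.4. Example. The model

$$\operatorname{Min}\ y+\big(\max\{y+z^2,0\}\big)^2-\theta z\quad\text{s.t.}\quad-y\le0$$

is regular and bi-convex. Its unique saddle point is $y=0$, $z=(\theta/4)^{1/3}$, $U(\theta)=1+2|\theta/4|^{2/3}$. Hence Property $Z(0)$ fails. The closing remark of [25], that this property holds for differentiable functions under Slater's condition, therefore needs a restriction. Theorem 3.2 supplies one. ∎

Smoother data do not improve the exponent 2. The next example is a dual form of one due to Robinson [17].

2.5. Example. For $\theta=(a,b)$ with $|a|<1$, take the regular quadratic model

$$\operatorname{Min}\ y+\tfrac12(y+az)^2-bz\quad\text{s.t.}\quad-y\le0,\quad-1\le z\le1.$$

If $a\ne0$ and $|b|\le a^2$, the solution is $(0,b/a^2)$ and the first multiplier is $U_1=1+b/a$.

Choose $\chi\in C^\infty$ with $0\le\chi\le1$, supported in $(-1/4,1/4)$ and equal to 1 near 0. Put

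$$t_\nu=2^{-\nu},\qquad\chi_\nu(t)=\chi(2^\nu(t-t_\nu)),\qquad\kappa_\nu=e^{-\nu^2},\qquad\nu\ge1,\tag{2.7}$$

and $a_\nu=e^{-\nu^3}$. The path $\theta(t)=\sum_\nu\chi_\nu(t)\,(a_\nu,\kappa_\nu(t-t_\nu))$ is $C^\infty$. For large $\nu$, the integral of $|dU_1/dt|^q$ over $|t-t_\nu|\le a_\nu^2/\kappa_\nu$ equals $2\kappa_\nu^{q-1}a_\nu^{2-q}$. This tends to infinity for every $q>2$. ∎

## 3. EXISTENCE OF THE SLOPES

We now drop regularity. For $I\subset P$ and a positive integer $r$, consider the auxiliary model

$$(\mathrm P_{I,r},\theta)\qquad\operatorname*{Min}_{(x)}\ f^0(x,\theta)+\big(\max\{\|x\|^2-r^2,0\}\big)^2\quad\text{s.t.}\quad f^k(x,\theta)\le0,\quad k\in I.$$

Denote its optimal value by $\tilde f_{I,r}$ and its set of regular inputs by $\Theta_{I,r}$. Its multiplier function on $\Theta_{I,r}$, completed by zeros, is denoted by $U_{I,r}$. These countably many functions account for all extreme multipliers of $(\mathrm P,\theta)$, with no constraint qualification.

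3.1. **Lemma.** *Let $x\in\tilde F(\theta)$ and let $u$ be an extreme point of $\Lambda(\theta)$. Put $I=\{k:u_k>0\}$ and take $r>\|x\|$. Then the gradients $\nabla f^k(x,\theta)$, $k\in I$, are independent, $x$ solves $(\mathrm P_{I,r},\theta)$, $\theta\in\Theta_{I,r}$, and $U_{I,r}(\theta)=u$.*

Proof. A dependence among these gradients would let us move $u$ in two opposite directions within (1.1). So they are independent. The pair $(x,u_I)$ satisfies the optimality conditions of the auxiliary model. Its objective is coercive, so its optimal set is bounded.

Let $x'$ be another solution of the auxiliary model. The auxiliary Lagrangian is constant on the segment $[x,x']$ and is a positive combination of convex functions. So each $f^k$, $k\in I$, is affine on that segment. Therefore $x'$, like $x$, minimizes $f^k(\cdot,\theta)-(\nabla f^k(x,\theta),\cdot)$, and $\nabla f^k(x',\theta)=\nabla f^k(x,\theta)$. Independence thus holds at every solution. ∎

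Let $\Theta_1$ be the set of inputs at which $\tilde F(\theta)$ is nonempty and bounded and $\Lambda(\theta)$ is a single point. This set need not be open.

3.2. **Theorem.** *Consider a $C^{1,1}$ convex model. Multipliers exist near every point of $\Theta_1$. For almost every $\theta^*\in\Theta_1$ there is a matrix $U'(\theta^*)$ such that*

$$\sup_{w\in\Lambda(\theta)}\|w-U(\theta^*)-U'(\theta^*)(\theta-\theta^*)\|=o(\|\theta-\theta^*\|).\tag{3.1}$$

*If $p=1$ and $[\alpha,\beta]\subset\Theta_1$, then $U$ is continuous on $[\alpha,\beta]$, and it is absolutely continuous there if and only if $U'$ is integrable.*

Proof. Take $\theta^*\in\Theta_1$, $x\in\tilde F(\theta^*)$ and $u=U(\theta^*)$. If Slater's condition failed, separation would give $\lambda\ge0$, $\lambda\ne0$, with $\sum\lambda_kf^k(\cdot,\theta^*)\ge0$ on $R^n$. This sum would attain its minimum 0 at $x$, and $u+\lambda$ would be a second multiplier. So (S) applies.

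Let $I=\{k:u_k>0\}$. Choose $r$ so that the open ball of radius $r$ contains $\tilde F(\theta)$ for all $\theta$ near $\theta^*$. Then $\tilde f\ge\tilde f_{I,r}$ near $\theta^*$. By Lemma 3.1, equality holds at $\theta^*$, and $\theta^*\in\Theta_{I,r}$.

By (2.5), $\tilde f_{I,r}$ is locally the sum of a concave and a quadratic function on $\Theta_{I,r}$. By Alexandrov's theorem (see [18, Chapter 13]) it has a second-order expansion at almost every point. Discard the exceptional points for all pairs $(I,r)$. At a remaining $\theta^*$, (2.5) shows that the gradient of $\tilde f_{I,r}$ is $\nabla_\theta L(x,u;\theta^*)$. With $h=\|\theta-\theta^*\|$ small, we obtain

$$\tilde f(\theta)\ge\tilde f(\theta^*)+(\nabla_\theta L(x,u;\theta^*),\theta-\theta^*)-Ch^2.\tag{3.2}$$

For $w\in\Lambda(\theta)$ put

$$\Gamma=L(x,w;\theta)-\tilde f(\theta)\ge0,\qquad\sigma=-\sum_kw_kf^k(x,\theta^*)\ge0.$$

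The multipliers $w$ are uniformly bounded, so

$$L(x,w;\theta)=\tilde f(\theta^*)-\sigma+(\nabla_\theta L(x,w;\theta^*),\theta-\theta^*)+O(h^2).$$

Together with (3.2) this gives

$$\Gamma+\sigma\le C(h\|w-u\|+h^2).\tag{3.3}$$

Inequality (1.2), applied to $L(\cdot,w;\theta)-\tilde f(\theta)$, gives $\|\nabla L(x,w;\theta)\|^2\le C\Gamma$. By Hoffman's theorem [9], the distance to the solution set of a consistent linear system is at most a constant times the residual. For the system (1.1) at $\theta^*$ this reads

$$\|w-u\|\le C(\|\nabla L(x,w;\theta^*)\|+\sigma)\le C(\Gamma^{1/2}+h+\sigma).$$

Since $\sigma$ is bounded, (3.3) yields $\|w-u\|^2\le C(h\|w-u\|+h^2)$. Hence

$$\|w-u\|\le Ch.\tag{3.4}$$

On the open set of inputs satisfying the hypotheses of (S), let $\overline u_k(\theta)$ and $\underline u_k(\theta)$ be the largest and smallest values of $w_k$ on $\Lambda(\theta)$. Stepanov's theorem [7, 3.1.9] states that a function is differentiable at almost every point where its difference quotients are bounded. By (3.4), both functions are differentiable at almost every $\theta^*\in\Theta_1$. Their difference is nonnegative and vanishes at $\theta^*$, so their derivatives agree. This proves (3.1).

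Now let $p=1$ and $[\alpha,\beta]\subset\Theta_1$. Continuity follows from (S). By Lemma 3.1 and Theorem 2.2, the graph of $U$ is covered by the graphs of countably many locally absolutely continuous functions. So each component of $U$ maps null sets to null sets. A continuous function with this property, which is differentiable almost everywhere and has an integrable derivative, is absolutely continuous [19, Chapter IX, §7]. The converse is immediate. ∎

Thus, at almost every $\theta^*\in\Theta_1$, the limits required by Property $Z(\theta^*)$ exist along every path that has a limiting direction. These are the paths used in the marginal value formula. The results also carry over to the region $Z(\theta^*)$ when Slater's condition fails.

3.3. **Corollary.** *Let $\tilde F(\theta^*)$ be nonempty and bounded, let $F^=(\theta^*)$ be an affine set, and let $U_*(\theta)$ be unique for $\theta\in Z(\theta^*)$ near $\theta^*$. Consider any $C^{1,1}$ path in $Z(\theta^*)$ that stays sufficiently close to $\theta^*$. Along it, $U_*$ is continuous, differentiable almost everywhere, and absolutely continuous on each compact interval where its derivative is integrable.*

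*Suppose in addition that, at every point of $\tilde F(\theta^*)$, the active constraints in $P^<(\theta^*)$ have independent gradients when restricted to $F^=(\theta^*)$. Then $U_*$ is of class $W^{1,2}_{\rm loc}$ along the path.*

Proof. Use affine coordinates on $X=F^=(\theta^*)$ and keep only the constraints in $P^<(\theta^*)$. For $\theta\in Z(\theta^*)$ we have $F(\theta)\subset X$, and the omitted constraints hold on all of $X$. So the reduced model has feasible set $F(\theta)$.

For each $k\in P^<(\theta^*)$ choose a point of $F(\theta^*)$ where $f^k<0$. The average of these points is a Slater point of the reduced model. Hence, for $\theta\in Z(\theta^*)$ near $\theta^*$, we have $P^<(\theta^*)\subset P^<(\theta)$, and the reduced model has multipliers and a bounded optimal set.

Each of these multipliers, completed by zeros, is a multiplier for $P^<(\theta)$ relative to $F^=(\theta)=X$. It therefore equals $U_*(\theta)$. Apply Theorem 3.2 and Corollary 2.3 to the reduced model along the path. ∎

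The set $F^=(\theta^*)$ is affine, for instance, when the constraints are analytic in $x$. It is then the affine hull of $F(\theta^*)$.

Uniqueness alone does not make the slopes integrable.

3.4. Example. Put $a=e^{-1/\theta^2}$ and $s=\theta^2\sin\theta^{-2}$, both equal to 0 at $\theta=0$. The model

$$\operatorname{Min}\ \tfrac12(y^2+z^2)+2\theta^2y-2asz\quad\text{s.t.}\quad-y+az\le0,\quad-y-az\le0$$

has $C^\infty$ data and the solution $(0,0)$. For every $\theta$ its only multiplier is $U=(\theta^2+s,\ \theta^2-s)$. This function has unbounded variation near 0. ∎

## 4. THE SLOPE FORMULA

From now on $p=1$, the input is written $t$, and the data are $C^\infty$. At a saddle point $(x,u)$, with $I=\{k:u_k>0\}$, the *sensitivity equations* of [8] are

$$\nabla^2L\,d+\sum_{k\in I}w_k\nabla f^k+\partial_t\nabla L=0,\qquad(\nabla f^k,d)+\partial_tf^k=0,\quad k\in I,\tag{4.1}$$

in the unknowns $d\in R^n$ and $w\in R^I$. Their matrix is singular whenever the optimal solution is not unique.

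However, the difference $(d,w)$ of two solutions satisfies $(d,\nabla^2L\,d)=0$. All the Hessians are positive semidefinite, so this difference satisfies

$$\nabla^2f^0\,d=0,\qquad\sum_{k\in I}w_k\nabla f^k=0.\tag{4.2}$$

We cannot derive (4.1) by differentiating an optimal solution, since it may have no derivative. The next lemma replaces that step. Its proof follows the pattern of the proof of Sard's theorem.

4.1. **Lemma.** *Let $O\subset R^N\times R$ be open, and let $\Phi:O\to R^r$ and $W:O\to R$ be $C^\infty$. Let $z:T\to R^N$ be an arbitrary function on a set $T\subset R$, with $(z(t),t)\in O$ and $\Phi(z(t),t)=0$. Suppose that $\omega(t)=W(z(t),t)$ satisfies*

$$\omega(s)=\omega(t)+\omega'(t)(s-t)+o(|s-t|),\qquad s\in T,\ s\to t,$$

*at every $t\in T$, for some number $\omega'(t)$. Then for almost every $t\in T$ there is $d\in R^N$ such that, at $(z(t),t)$,*

$$\Phi_zd+\Phi_t=0,\qquad W_zd+W_t=\omega'(t).$$

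Proof. Call a function *flat* at a point if all its derivatives in $z$ of positive order vanish there. We first show that

$$W_t=\omega'(t)\ \text{ for almost every }t\text{ such that }W\text{ is flat at }(z(t),t).\tag{4.3}$$

The exceptional set is a countable union of sets $B$, on each of which $(z(t),t)$ stays in a closed cube inside $O$ and

$$|\omega(s)-\omega(t)-W_t(z(t),t)(s-t)|\ge\delta|s-t|,\qquad s,t\in B,$$

for a fixed $\delta>0$. Write

$$\omega(s)-\omega(t)=[W(z(s),s)-W(z(t),s)]+[W(z(t),s)-W(z(t),t)].$$

By flatness at $(z(s),s)$, the first bracket is $O(\|z(s)-z(t)\|^{N+1})$. The second is $W_t(z(t),t)(s-t)+O(|s-t|^2)$. After splitting $B$ into sets of small diameter, we get

$$|s-t|\le C\|z(s)-z(t)\|^{N+1},\qquad s,t\in B.$$

Divide the range of $z$ into $O(\rho^{-N})$ cubes of side $\rho$. This divides $B$ into as many sets of diameter $O(\rho^{N+1})$. Letting $\rho\to0$ proves (4.3). The same argument applies to each component of $\Phi$, with $\omega=0$. This proves the lemma for $N=0$, and we continue by induction on $N$.

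Consider first those $t$ at which some component of $\Phi$ or of $W_z$ vanishes but is not flat. Then one of its $z$-derivatives $g$, possibly of order zero, has $g=0$ and $g_z\ne0$ at $(z(t),t)$. There are countably many such $g$. By the implicit function theorem, the sets $\{g=0,\ g_z\ne0\}$ are covered by countably many smooth patches $z=\zeta(z',t)$, $z'\in R^{N-1}$. On each patch apply the induction hypothesis to $\Phi(\zeta(z',t),t)$ and $W(\zeta(z',t),t)$. It gives a vector $d'$, and $d=\zeta_{z'}d'+\zeta_t$ is as required.

At the remaining $t$, all components of $\Phi$ are flat. So $\Phi_z=0$, and $\Phi_t=0$ almost everywhere. If $W_z\ne0$, the second equation can be solved for $d$. If $W_z=0$, then $W$ is flat and (4.3) applies. ∎

4.2. **Theorem.** *Consider a $C^\infty$ convex model with one parameter. For almost every $t\in\Theta_1$ the following holds at every $x\in\tilde F(t)$. The system* (4.1), *with $u=U(t)$, is solvable, and each of its solutions satisfies*

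$$U_k'(t)=w_k\quad(k\in I),\qquad U_k'(t)=0\quad(k\notin I).$$

*If the model is regular on $[\alpha,\beta]$, these slopes are square integrable and their integral is $U(\beta)-U(\alpha)$.*

Proof. By Theorem 3.2 we may restrict attention to those $t$ at which (3.1) holds. For $k\notin I$, nonnegativity of the multipliers gives $U_k'(t)=0$.

Fix a set $I$ and an index $k\in I$. Let $T$ consist of those $t$ for which $U(t)$ has support $I$ and, at some $x(t)\in\tilde F(t)$, the system (4.1) has no solution with $w_k=U_k'(t)$. Apply Lemma 4.1 with

$$z(t)=(x(t),U_I(t)),\qquad\Phi=\big(\nabla L,\ (f^j)_{j\in I}\big),\qquad W=u_k.$$

The linearization of $\Phi=0$ is (4.1), so $T$ is a null set. For $I=\emptyset$, take $W=0$ to obtain solvability.

By (4.2) and Lemma 3.1, all solutions of (4.1) have the same $w$. This proves the formula. The last assertion follows from Theorem 2.2. ∎

## 5. DISCONTINUOUS MULTIPLIERS

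In Example 2.3 of [25], Slater's condition fails and the multipliers jump, but they can be chosen bounded. In such a situation we consider the *resultant*

$$Y(t)=\sum_ku_k\nabla f^k(x,t)=-\nabla f^0(x,t),$$

where $(x,u)$ is a saddle point at $t$. It does not depend on the saddle point, because $\nabla f^0$ is constant on the optimal set [12].

5.1. **Theorem.** *Consider a $C^\infty$ convex model with one parameter and $[0,1]\subset\Theta$. Suppose that some bounded set contains a saddle point for every $t\in[0,1]$. Then $Y\in W^{1,q}[0,1]$ for $1\le q<2$. For almost every $t$ and every saddle point at $t$, the system* (4.1) *is solvable, and each of its solutions satisfies*

$$Y'(t)=-\nabla^2f^0\,d-\partial_t\nabla f^0.\tag{5.1}$$

The proof combines Yomdin's polynomial approximation of smooth data [24] with Dolzhenko's counting of monotone pieces in rational approximation (see [15]). Parusiński and Rainer [14] found a similar range of exponents for roots of polynomials.

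Proof. Choose saddle points $(x(t),u(t))$ with $\|x(t)\|\le\rho$ and all $u_k(t)\le\rho$. Put

$$Q(x,t)=f^0(x,t)+\rho\sum_k\max\{f^k(x,t),0\}.$$

Since $Q(\cdot,t)\ge L(\cdot,u(t);t)\ge\tilde f(t)$, the point $x(t)$ minimizes $Q(\cdot,t)$.

Let $x$ minimize $Q(\cdot,t)$ on the ball $\|x\|\le\rho$, and let $x'$ lie in this ball. Since $Q-f^0$ is convex in $x$, optimality gives

$$Q(x',t)-Q(x,t)\ge f^0(x',t)-f^0(x,t)-(\nabla f^0(x,t),x'-x).$$

As a function of $x'$, the right side is nonnegative on the ball of radius $\rho+1$. So (1.2) gives

$$\|\nabla f^0(x',t)-\nabla f^0(x,t)\|^2\le C\,[Q(x',t)-Q(x,t)].\tag{5.2}$$

By Jackson's approximation theorem there are polynomials $f^i_j(x,t)$, $j\ge1$, of degree at most $2^j$, within $\varepsilon_j$ of $f^i$ in the $C^2$ norm on $\{\|x\|\le\rho+1\}\times[0,1]$. Here $\varepsilon_j$ decreases faster than every power of $2^{-j}$. After adding a multiple of $\varepsilon_j\|x\|^2$ and enlarging $\varepsilon_j$ by a constant factor, we may assume that they are strictly convex in $x$ on this set.

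Form $Q_j$ from these polynomials. Let $x_j(t)$ be its unique minimizer on $\|x\|\le\rho$, and put $Y_j(t)=-\nabla f^0_j(x_j(t),t)$. Inequality (5.2) also holds for $f_j^0$ and $Q_j$, with a constant independent of $j$. Moreover,

$$Q(x_j(t),t)-Q(x(t),t)\le C\varepsilon_j,\qquad Q_j(x_j(s),t)-Q_j(x_j(t),t)\le C|s-t|.$$

Therefore

$$\|Y_j(t)-Y(t)\|\le C\varepsilon_j^{1/2},\qquad\|Y_j(s)-Y_j(t)\|\le C|s-t|^{1/2}.\tag{5.3}$$

Put $Y_0=0$ and $\varepsilon_0=1$, and let $e$ be a component of $Y_{j+1}-Y_j$. This function is semialgebraic. So the four sets on which $e$ is twice differentiable, with $\pm e'\ge0$ and $\pm e''\ge0$, cover all but finitely many points of $(0,1)$.

Each of these sets is defined by a first-order formula in polynomials of degree at most $2^{j+1}$. The numbers of variables, quantifiers and polynomials do not depend on $j$. By quantifier elimination [3, Chapter 14], the number of connected components of such a set is bounded by a polynomial in the degree. So, up to finitely many points, $(0,1)$ is covered by at most $C2^{cj}$ intervals on which $e'$ is monotone and of one sign. Here $c$ is independent of $j$.

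Let $t$ lie in one of these intervals, at distance $\tau$ from its nearer end. For one choice of sign, $\tau|e'(t)|\le|e(t\pm\tau)-e(t)|$. By (5.3), for $0<\gamma<1$,

$$|e'(t)|\le C\tau^{-1}\min\{\varepsilon_j^{1/2},\tau^{1/2}\}\le C\varepsilon_j^{\gamma/2}\tau^{-(1+\gamma)/2}.$$

Choose $\gamma$ with $q(1+\gamma)<2$. Then the continuous function $e$ is absolutely continuous, and

$$\int_0^1|e'|^q\,dt\le C2^{cj}\varepsilon_j^{\gamma q/2}.$$

The series $\sum_j(Y_{j+1}-Y_j)$ therefore converges in $W^{1,q}$. By (5.3) its sum is $Y$.

For (5.1), repeat the proof of Theorem 4.2 at the points where $Y$ is differentiable, with $W$ a component of $-\nabla f^0$. At each exceptional $t$, take $z(t)=(x,u_I)$ from a saddle point at which the assertion fails. By (4.2), the right side of (5.1) is the same for all solutions of (4.1). ∎

For regular models the multipliers are in $W^{1,2}$. In Theorem 5.1 the exponent 2 cannot be reached, even with linear constraints and Slater's condition. The kernel in the next example is modelled on rough vertical curves in Heisenberg groups (cf. [11]).

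5.2. Example. We first construct a finite configuration. Consider the $N=200^K$ words $\alpha\in\{1,\dots,200\}^K$. Put $\lambda=1/10$, $S(a,b)=\operatorname{sign}(b-a)$, and

$$c_\alpha=\sum_{k<l}\lambda^{k+l}S(\alpha_k,\alpha_l),\qquad\Omega(\alpha,\beta)=\sum_{k,l}\lambda^{k+l}S(\alpha_k,\beta_l)+c_\alpha-c_\beta.$$

The kernel $\Omega$ is antisymmetric, and it equals

$$\sum_k\lambda^{2k}S(\alpha_k,\beta_k)+\sum_{k<l}\lambda^{k+l}\big[S(\alpha_k,\alpha_l)+S(\alpha_k,\beta_l)-S(\beta_k,\alpha_l)-S(\beta_k,\beta_l)\big].$$

Let $\alpha$ precede $\beta$ lexicographically, with the first difference at place $k_0$. The terms with $k<k_0$ vanish. The first sum contributes $\lambda^{2k_0}$ at $k=k_0$. All other terms together have absolute value at most

$$\lambda^{2k_0}\Big[\frac{\lambda^2}{1-\lambda^2}+\frac{4\lambda}{(1-\lambda)(1-\lambda^2)}\Big]<\tfrac12\lambda^{2k_0}.$$

Hence $\Omega(\alpha,\beta)\ge\varepsilon:=\frac12\,100^{-K}$. Note that $(N-1)\varepsilon\to\infty$ as $K\to\infty$.

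Number the words $i=1,\dots,N$ in lexicographic order. Put $s_i=i/N$, and let $y_i$ alternate between 0 and $(\varepsilon/N)^{1/2}$. Write $e_a$ for coordinate vectors. For the $i$-th word $\alpha$ define vectors in $R\times R^{200}\times R\times R=R^{203}$ by

$$u^i=\Big(y_i,\ \tfrac14\sum_l\lambda^le_{\alpha_l},\ \tfrac14(1+c_\alpha),\ \tfrac14\Big),$$

$$w^i=\Big(0,\ 4\sum_k\lambda^kS(\alpha_k,\cdot),\ -4,\ 4(1+c_\alpha)\Big),\qquad v^i=y_ie_1-s_iw^i.$$

Then $(w^i,u^j)=\Omega(i,j)$. The entries of $u^i$ are nonnegative with sum less than 1, and those of $v^i$ and $w^i$ lie in $[-5,5]$.

The affine functions $\ell_j(v,w)=\frac12y_j^2-(u^j,v+s_jw)$ satisfy, for $j\ne i$,

$$\ell_j(v^i,w^i)-\ell_i(v^i,w^i)=\tfrac12(y_j-y_i)^2-(s_j-s_i)\Omega(i,j)\le\frac{\varepsilon}{2N}-\frac\varepsilon N<0.$$

Mollifying $\max_j\ell_j$ on a small scale gives a convex $C^\infty$ function $h$ whose gradient at $(v^i,w^i)$ is $-(u^i,s_iu^i)$.

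Now take $t_\nu,\chi_\nu,\kappa_\nu$ from (2.7). For each $\nu$ choose $K$ with $(N-1)\varepsilon\kappa_\nu\ge\nu$, and let $h_\nu$ be the corresponding function. Consider the model in the variables $(v,w,y,r)$

$$\operatorname{Min}\ \tfrac12y^2+r+\sum_\nu\chi_\nu(t)\delta_\nu h_\nu(v,w)$$

s.t.

$$\sum_\nu\chi_\nu(t)\big[\delta_\nu v+\kappa_\nu(t-t_\nu)w-\delta_\nu^{1/2}ye_1\big]_k-r\le0,\qquad k=1,\dots,203,$$

$$-r\le0,\qquad v,w\in[-6,6]^{203}.$$

Choose the numbers $\delta_\nu>0$ last. Take them so small that the series converge locally uniformly with all derivatives, and that $\chi_\nu=1$ on $[t_\nu,t_\nu+\delta_\nu/\kappa_\nu]$. The model is then $C^\infty$ and convex. For every $t$ it satisfies Slater's condition and has a nonempty bounded optimal set. By (S) and compactness, Theorem 5.1 applies.

At $t=t_\nu+s_i\delta_\nu/\kappa_\nu$, the point $(v^i,w^i,\delta_\nu^{1/2}y_i,0)$ satisfies the optimality conditions. The multipliers are $u^i$ for the first 203 constraints, $1-\sum_ku^i_k$ for $-r\le0$, and zero for the rest. The $y$-component of $Y$ at this $t$ is $-\delta_\nu^{1/2}y_i$. Over these $N$ values of $t$, the sum (2.1) for $Y$ is at least

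$$(N-1)\,\frac{\delta_\nu\varepsilon/N}{\delta_\nu/(\kappa_\nu N)}=(N-1)\varepsilon\kappa_\nu\ge\nu.$$

Conclusion. The resultant of this model lies in $W^{1,q}$ for every $q<2$, but not in $W^{1,2}$. ∎

Comment. Stability cannot replace boundedness of the saddle points in Theorem 5.1. Put $c(t)=-t\sin^2(1/t)$, $c(0)=0$, and modify Example 2.3 of [25] to

$$\operatorname{Min}\ \tfrac12(x+1)^2\quad\text{s.t.}\quad e^{-1/t^2}(c(t)-x)\le0,\quad-t-x\le0.$$

The data are $C^\infty$. On $[0,1]$ the feasible set $[c(t),\infty)$ and the solution $c(t)$ vary continuously, and multipliers exist. Yet $Y=-1-c$ has unbounded variation.

We have not determined the least smoothness for which Theorems 4.2 and 5.1 hold.
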